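\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\te{\tilde{\mathbb{E}}}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\def\ta{\bar\alpha}
\def\tg{\bar\gamma}
\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\begin{document}

\begin{center}
{\Large A Short Proof for Semi-supervised Regression Inference\\
with a Misspecified High-dimensional Outcome Model}

\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\paragraph{Abstract.}
Unlabeled data can help to estimate regression coefficients even when the chance of being labeled depends on the covariates. Tian, Wu and Tan (2024) studied an augmented inverse probability weighted (AIPW) estimator built from regularized calibrated fits of a propensity score (PS) model and an outcome regression (OR) model. Their main theorem gives asymptotic normality and valid confidence intervals in high dimensions when only the PS model is correct. In this paper, we give a short, self-contained proof. A single variable, with conditional mean of the order of the probability of being unlabeled, dominates all second-order terms. One convexity lemma then yields the rates of both nuisance estimators, and one Taylor expansion shows that their errors are negligible. The proof needs no nonlinear empirical process bound, no sample compatibility condition, and no separate consistency argument. It uses fewer assumptions and also covers the covariate shift version of the theorem.

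\paragraph{Key words and phrases.} Augmented inverse probability weighting; Calibrated estimation; Convexity; Lasso; Semi-supervised learning.

\section{Introduction}

Covariates are often much cheaper to collect than outcomes. Semi-supervised learning (SSL) and covariate shift transfer learning (CSTL) both exploit this by combining labeled and unlabeled samples. Inference has been developed for means (Zhang and Bradic, 2022) and for regression coefficients (Chakrabortty and Cai, 2018; Liu et al., 2023). Many of these procedures are forms of augmented inverse probability weighting (AIPW; Robins et al., 1994), which uses a propensity score (PS) model and an outcome regression (OR) model.

In high dimensions, both models are fitted at rates slower than $N^{-1/2}$, and an incorrect OR model usually passes the PS error on to the final estimator. Tan (2020a,b) developed regularized calibrated estimation, which avoids this for means, and Wu et al.\ (2024) extended it to covariate-specific treatment effects. Tian, Wu and Tan (2024), hereafter TWT, treated regression coefficients under a general link. Their Theorem 1 states that the calibrated AIPW estimator is asymptotically normal, with a consistent sandwich variance estimator, whenever the PS model is correct.\footnote{All references to TWT are to the arXiv version of June 2024.} The proof uses sixteen lemmas beyond textbook inequalities. It refers to Tan (2020a) for the rate of the PS estimator and for an empirical process bound.

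In this article, we prove that theorem from two lemmas and textbook inequalities, including the rates of both nuisance estimators. There are two simplifications.

First, we use the correctness of the PS model from the start. It implies that the weighted labeled sample and the unlabeled sample have the same population Gram matrix. Hence a single quadratic form measures the curvature of both losses, the effect of the estimated weights, and the AIPW remainder. In particular, the OR error is controlled on the unlabeled sample, so that Taylor's formula can replace the empirical process bound.

Second, we examine each penalized loss only on an $L_1$ ball whose radius is the square root of the expected $L_1$ error. On this ball, sample quadratic forms can be replaced by population ones at no cost in rate, and convexity keeps the minimizer inside. The argument is the same for the two nuisance estimators.

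Sections \ref{sec:setup} and \ref{sec:method} recall the setup and the estimator. Section \ref{sec:theory} states the results, and Section \ref{sec:comp} compares the proof with earlier ones and credits the ideas it borrows. Section \ref{sec:ext} treats CSTL and Section \ref{sec:sum} concludes. Complete proofs are in the Supplementary Material that follows the references.

\section{Setup and preliminaries}\label{sec:setup}

\subsection{Data and target parameters}

Let $(X_i,Y_i,R_i)$, $i=1,\ldots,N$, be independent copies of $(X,Y,R)$. The covariate vector $X$ and the indicator $R\in\{0,1\}$ are always observed, and the real outcome $Y$ is observed when $R=1$. Sample averages are denoted by $\te$. Let $Z\in\mathbb R^m$ be a sub-vector of $X$. Let $\psi$ be an increasing inverse link with derivative $\psi_1$, and put $\Psi(t)=\int_0^t\psi$. The target $\beta^*$ solves
\[
\E[\{Y-\psi(\beta^{*\T}Z)\}Z]=0 .
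\]
No model for $\E(Y\mid Z)$ is assumed to hold. Write $\Gamma=\E\{\psi_1(\beta^{*\T}Z)ZZ^\T\}$.

\subsection{General assumptions}

\begin{ass}\label{a1}
$Y$ and $R$ are independent given $X$.
\end{ass}

\begin{ass}\label{a2}
$\pi^*=\pi^*(X)=\P(R=1\mid X)>0$.
\end{ass}

The matrix $\Gamma$ is nonsingular, as the statement of the theorem in TWT presupposes. TWT sample from one joint distribution. We only keep the law of $(Y,Z)$ fixed, so that the rest of the distribution, the basis functions and their dimensions may change with $N$. Remark \ref{rem:array} lets the law of $(Y,Z)$ change as well. Constants never depend on $N$.

\section{Method}\label{sec:method}

This section describes the estimator of TWT, without modification.

\subsection{Model specification for nuisance parameters}

Let $F=(f_0,\ldots,f_p)^\T$ and $G=(g_0,\ldots,g_q)^\T$ be vectors of known functions of $X$, with $f_0=g_0=1$. The vector $G$ contains $F$, all products $Z_jf_l$, and possibly other functions. The PS model is $\pi(X;\gamma)=\{1+w(X;\gamma)\}^{-1}$, where $w(X;\gamma)=\exp(-\gamma^\T F)$. The OR model for $\E(Y\mid X)$ is $\psi(\alpha^\T G)$.

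\subsection{Estimation procedures}

The estimators $\hat\gamma$ and then $\hat\alpha$ are minimizers of
\begin{align}
&\te\{Re^{-\gamma^\T F}+(1-R)\gamma^\T F\}+\lambda_\gamma\|\gamma_{1:p}\|_1,\label{eq:cal}\\
&\te[Rw(X;\hat\gamma)\{\Psi(\alpha^\T G)-Y\alpha^\T G\}]+\lambda_\alpha\|\alpha_{1:q}\|_1,\label{eq:wl}
\end{align}
where the intercepts are not penalized. The target value $\tg$ minimizes the expectation of the unpenalized loss in \eqref{eq:cal}. With $\bar w=w(X;\tg)$, the target value $\ta$ minimizes $\E[R\bar w\{\Psi(\alpha^\T G)-Y\alpha^\T G\}]$. Define
\[
\varphi(\alpha,\gamma)=\psi(\alpha^\T G)+\frac{R\{Y-\psi(\alpha^\T G)\}}{\pi(X;\gamma)},\qquad
\tau(\alpha,\beta,\gamma)=\{\varphi(\alpha,\gamma)-\psi(\beta^\T Z)\}Z .
\]
The AIPW estimator $\hat\beta$ solves
\begin{equation}\label{eq:ee}
\te\{\tau(\hat\alpha,\beta,\hat\gamma)\}=0 .
\end{equation}

\section{Theoretical analysis}\label{sec:theory}

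We first give the rates of $\hat\gamma$ and $\hat\alpha$, and then the properties of $\hat\beta$.

\subsection{Properties of the estimators for nuisance parameters}

Write $\Delta=Y-\psi(\ta^\T G)$, and let $S_\theta=\{0\}\cup\{j:\theta_j\ne0\}$ for a vector $\theta$. A matrix $M$ satisfies the compatibility condition with a set $S$ and constants $\nu>0$, $\xi>1$ if
\[
\nu^2\|b_S\|_1^2\le|S|\,b^\T Mb\qquad\text{whenever}\quad\|b_{S^c}\|_1\le\xi\|b_S\|_1 .
\]

\begin{ass}[Conditions for $\hat\gamma$]\label{a3}
Almost surely, (i) $\|F\|_\infty\le C_0$ and (ii) $\tg^\T F\ge B_0$. (iii) The matrix $\E(R\bar wFF^\T)$ satisfies the compatibility condition with $(S_{\tg},\nu_0,\xi_0)$.
\end{ass}

\begin{ass}[Conditions for $\hat\alpha$]\label{a4}
The following conditions hold:
\begin{itemize}\itemsep0pt
\item[(i)] $0<C_1\le\psi_1(\ta^\T G)\le C_2$ a.s.;
\item[(ii)] $\psi_1(t)\le\psi_1(t')\exp(C_3|t-t'|)$ for all $t,t'$;
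\item[(iii)] $\|G\|_\infty\le C_4$ a.s.;
\item[(iv)] $D_0^2\,\E\{\exp(\Delta^2/D_0^2)-1\mid X\}\le D_1^2$ a.s., where $D_0,D_1>0$;
\item[(v)] $\E\{R\bar w\psi_1(\ta^\T G)GG^\T\}$ satisfies the compatibility condition with $(S_{\ta},\nu_1,\xi_1)$.
\end{itemize}
\end{ass}

The tuning parameters are $\lambda_\gamma=A_0\lambda_0$ and $\lambda_\alpha=A_1\lambda_1$, with constants $A_j>(\xi_j+1)/(\xi_j-1)$ and
\[
\lambda_0=c_\gamma\sqrt{\ln\{(1+p)/\epsilon\}/N},\qquad
\lambda_1=\max\Big[\lambda_0,\;c_\alpha\sqrt{\ln\{(1+q)/\epsilon\}/N}\Big].
\]
Here $\epsilon\in(0,1)$ is fixed, or depends on $N$ and stays away from $1$. We allow any constants
\[
c_\gamma\ge\sqrt2\,(1+e^{-B_0})C_0,\qquad c_\alpha\ge e^{-B_0}C_4\{8(D_0^2+D_1^2)\}^{1/2},
\]
which include the values chosen by TWT.

The errors of the linear predictors, and the weight in which we measure them, are
\[
u=(\hat\gamma-\tg)^\T F,\qquad v=(\hat\alpha-\ta)^\T G,\qquad W=(1-R+R\bar w)(1+\Delta^2).
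\]
The variable $W$ is used only in the analysis. It is positive on unlabeled as well as labeled units.

\begin{pro}\label{p1}
Suppose that Assumptions \ref{a1}--\ref{a4} hold, $\pi(\cdot;\tg)=\pi^*$, and $|S_{\tg}|\lambda_0+|S_{\ta}|\lambda_1\to0$. Then $\hat\gamma$ and $\hat\alpha$ exist with probability tending to one, and for any choice of the minimizers,
\begin{align}
\lambda_0\|\hat\gamma-\tg\|_1+\te(Wu^2)&=O_p(|S_{\tg}|\lambda_0^2),\label{eq:r0}\\
\lambda_1\|\hat\alpha-\ta\|_1+\te(Wv^2)&=O_p(\delta_N),\qquad\text{where }\delta_N=|S_{\tg}|\lambda_0^2+|S_{\ta}|\lambda_1^2 .\label{eq:r1}
\end{align}
\end{pro}

\subsection{Large sample properties of the AIPW estimator}

\begin{ass}\label{a5}
(i) The dimension $m$ is fixed and $\|Z\|_\infty\le C_5$ a.s. (ii) $\delta_N=o(N^{-1/2})$.
\end{ass}

Since $\sqrt N\lambda_0$ and $\sqrt N\lambda_1$ are bounded away from zero, (ii) implies the rate condition of Proposition \ref{p1}. Write $\hat\varphi=\varphi(\hat\alpha,\hat\gamma)$, $\bar\varphi=\varphi(\ta,\tg)$, $\hat\tau=\tau(\hat\alpha,\hat\beta,\hat\gamma)$ and $\bar\tau=\tau(\ta,\beta^*,\tg)$.

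\begin{pro}\label{p2}
If Assumptions \ref{a1}--\ref{a5} hold and $\pi(\cdot;\tg)=\pi^*$, then
\[
\te\{(\hat\varphi-\bar\varphi)Z\}=O_p(\delta_N),\qquad\te\{(\hat\varphi-\bar\varphi)^2\}=o_p(1).
\]
\end{pro}

\begin{thm}[TWT, Theorem 1]\label{t1}
Suppose that Assumptions \ref{a1}--\ref{a5} hold and $\pi(\cdot;\tg)=\pi^*$. The OR model may be misspecified.

(i) With probability tending to one, \eqref{eq:ee} has exactly one solution in $\mathbb R^m$, and
\begin{equation}\label{eq:lin}
\hat\beta-\beta^*=\Gamma^{-1}\te(\bar\tau)+O_p(\delta_N).
\end{equation}
Hence $\hat\beta$ is consistent and $\sqrt N(\hat\beta-\beta^*)\xrightarrow{d}\mathrm N(0,\Sigma)$. Here $\Sigma=\Gamma^{-1}\Lambda\Gamma^{-1}$ and, with $\Delta_*=\psi(\ta^\T G)-\psi(\beta^{*\T}Z)$,
\begin{equation}\label{eq:Lam}
\Lambda=\E(\bar\tau\bar\tau^\T)=\E\{(\Delta^2/\pi^*+2\Delta\Delta_*+\Delta_*^2)ZZ^\T\}.
\end{equation}

(ii) Let $\hat\Gamma=\te\{\psi_1(\hat\beta^\T Z)ZZ^\T\}$, $\hat\Lambda=\te(\hat\tau\hat\tau^\T)$ and $\hat\Sigma=\hat\Gamma^{-1}\hat\Lambda\hat\Gamma^{-1}$. Then $\hat\Sigma-\Sigma=o_p(1)$. For a fixed vector $a$ with $a^\T\Sigma a$ bounded away from zero, the interval $a^\T\hat\beta\pm z_{\eta/2}(a^\T\hat\Sigma a/N)^{1/2}$ covers $a^\T\beta^*$ with probability tending to $1-\eta$, where $z_{\eta/2}$ is the upper $\eta/2$ standard normal quantile.
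\end{thm}

If $\Lambda$ changes with $N$, it remains bounded, and the normal limit holds along every subsequence on which $\Lambda$ converges. The other conclusions hold along the whole sequence.

\begin{rem}\label{rem:full}
Theorem \ref{t1} contains the theorem of TWT. Assumptions \ref{a1}--\ref{a4} and \ref{a5}(i) are among theirs. The smallness conditions in their Assumptions 3(iv) and 4(vi)--(vii), and their Assumptions 5(ii)--(iv), have been dropped. Their sparsity condition is
\[
|S_{\tg}|\sqrt{\ln(1+p)\ln(1+q)}+|S_{\ta}|\ln(1+q)=o(N^{1/2}).
\]
Let $\epsilon$ be fixed, or equal to $1/(1+p)$ as in their example, or more generally let $\ln(1/\epsilon)=O\{\ln(2+p)\}$. Then Assumption \ref{a5}(ii) amounts to
\[
|S_{\tg}|\ln(1+p)+|S_{\ta}|\ln(1+q)=o(N^{1/2}),
\]
which follows from their condition because $p\le q$. The only restriction on $\epsilon$ displayed in their theorem is $\ln\{(1+p)/\epsilon\}<N$. A stronger one has to be understood, since the conclusion is false for very small $\epsilon$; see Section \ref{sup:eps} of the Supplement.
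\end{rem}

\section{Comparison with previous proofs}\label{sec:comp}

The closest proofs are those of TWT and of Tan (2020a), on which TWT build. Ours differs from that of TWT at four points.

\emph{Nuisance rates.} TWT start from an inequality for a symmetrized Bregman divergence. They transfer compatibility to the sample Hessian, distinguish two cases, and invert a nonlinear inequality in each. Lemma \ref{l:lasso} replaces these steps, for both estimators, with one lower bound on a small ball. The estimated weights enter through a single use of $2|xy|\le cx^2+y^2/c$.

\emph{The AIPW remainder.} TWT split the remainder into three terms. For one of them, they bound the process $\alpha\mapsto\te[(1-R/\pi^*)\{\psi(\alpha^\T G)-\psi(\ta^\T G)\}Z]$ uniformly over an $L_1$ ball, by reference to Lemma 13 in the supplement of Tan (2020a). Their prediction bound involves only labeled units. Ours also covers unlabeled units, so the entire remainder is two linear terms plus an error of order $\te\{W(u^2+v^2)\}$.

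\emph{The target parameter.} TWT first prove consistency from identification and envelope conditions. We use that \eqref{eq:ee} is the stationarity equation of a convex function, which gives existence, uniqueness and the $\sqrt N$ rate together.

\emph{Fixed $\epsilon$.} The nuisance bounds of TWT fail with probability up to a multiple of $\epsilon$, and reducing $\epsilon$ changes the estimators. Lemma \ref{l:prob}(ii) gives rates in probability for each fixed $\epsilon$, even when $p$ and $q$ are bounded.

Several ingredients are borrowed. Expanding in both nuisance parameters, with linear terms centered by calibration, is the central idea of Tan (2020a) and Wu et al.\ (2024), and Ghosh and Tan (2022) develop it for general estimating functions. Entrywise bounds for weighted Gram matrices, including the weight $R\bar w\Delta^2$, are used by Tan (2020a) and TWT. Localization by convexity is classical (Hjort and Pollard, 1993) and was applied to the Lasso by van de Geer (2008). Inequality \eqref{eq:nsp} restates compatibility in the form of the robust null space property (Foucart and Rauhut, 2013, Chapter 4). Our contribution is the choice of the weight $W$ and of the radius, which lets these ingredients suffice. Bradic et al.\ (2019) and Smucler et al.\ (2019) analyze related estimators that use sample splitting, and their results do not cover $\hat\beta$.

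\section{Extension to estimation of $\beta^{0*}$}\label{sec:ext}

In CSTL, the target $\beta^{0*}$ solves $\E[(1-R)\{Y-\psi(\beta^\T Z)\}Z]=0$. The estimator $\hat\beta^0$ of TWT solves $\te\{\tau^0(\hat\alpha,\beta,\hat\gamma)\}=0$, and their estimating function can be written as
\[
\tau^0(\alpha,\beta,\gamma)=\{\varphi(\alpha,\gamma)-RY-(1-R)\psi(\beta^\T Z)\}Z .
\]
It depends on the nuisance parameters only through $\varphi$, so Proposition \ref{p2} applies unchanged.

\begin{thm}\label{t2}
Under the conditions of Theorem \ref{t1}, let the law of $(Y,Z,R)$ be fixed and let $\Gamma^0=\E\{(1-R)\psi_1(\beta^{0*\T}Z)ZZ^\T\}$ be nonsingular. Then Theorem \ref{t1}, apart from the last expression in \eqref{eq:Lam}, holds with $(\tau,\beta^*,\hat\beta,\Gamma)$ replaced by $(\tau^0,\beta^{0*},\hat\beta^0,\Gamma^0)$ and $\hat\Gamma$ replaced by $\hat\Gamma^0=\te\{(1-R)\psi_1(\hat\beta^{0\T}Z)ZZ^\T\}$.
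\end{thm}

This is Theorem 2 of TWT, with the factor $1-R$ restored in $\hat\Gamma^0$.

\section{Summary}\label{sec:sum}

With a correct PS model, the theory of the calibrated AIPW estimator reduces to one convexity lemma and one Taylor expansion. The argument is asymptotic. It does not reproduce the finite-sample nuisance bounds of TWT, which allow an incorrect PS model and are not part of their main theorem.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bradic, J., Wager, S. and Zhu, Y. (2019). Sparsity double robust inference of average treatment effects. arXiv:1905.00744.

B\"uhlmann, P. and van de Geer, S. (2011). \emph{Statistics for High-Dimensional Data}. Springer.

Chakrabortty, A. and Cai, T. (2018). Efficient and adaptive linear regression in semi-supervised settings. \emph{Annals of Statistics}, 46, 1541--1572.

Foucart, S. and Rauhut, H. (2013). \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser.

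Ghosh, S. and Tan, Z. (2022). Doubly robust semiparametric inference using regularized calibrated estimation with high-dimensional data. \emph{Bernoulli}, 28, 1675--1703.

Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Technical report, available as arXiv:1107.3806.

Liu, M., Zhang, Y., Liao, K. P. and Cai, T. (2023). Augmented transfer regression learning with semi-non-parametric nuisance models. \emph{Journal of Machine Learning Research}, 24. arXiv:2010.02521.

Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{Journal of the American Statistical Association}, 89, 846--866.

Smucler, E., Rotnitzky, A. and Robins, J. M. (2019). A unifying approach for doubly-robust $\ell_1$ regularized estimation of causal contrasts. arXiv:1904.03737.

Tan, Z. (2020a). Model-assisted inference for treatment effects using regularized calibrated estimation with high-dimensional data. \emph{Annals of Statistics}, 48, 811--837.

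Tan, Z. (2020b). Regularized calibrated estimation of propensity scores with model misspecification and high-dimensional data. \emph{Biometrika}, 107, 137--158.

Tian, Y., Wu, P. and Tan, Z. (2024). Semi-supervised regression analysis with model misspecification and high-dimensional data. arXiv:2406.13906. Accepted in \emph{Statistica Sinica}, doi:10.5705/ss.202024.0261.

van de Geer, S. (2008). High-dimensional generalized linear models and the lasso. \emph{Annals of Statistics}, 36, 614--645.

Wu, P., Tan, Z., Hu, W. and Zhou, X.-H. (2024). Model-assisted inference for covariate-specific treatment effects with high-dimensional data. \emph{Statistica Sinica}, 34. arXiv:2105.11362.

Zhang, Y. and Bradic, J. (2022). High-dimensional semi-supervised learning: in search of optimal inference of the mean. \emph{Biometrika}, 109, 387--403.

}

\clearpage
\setcounter{section}{0}\setcounter{equation}{0}
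\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelem}{S\arabic{lem}}

\begin{center}{\Large Supplementary Material}\end{center}

Throughout, Assumptions \ref{a1}--\ref{a4} hold and $\pi(\cdot;\tg)=\pi^*$. The letter $C$ denotes a constant that may change between occurrences, and ``w.h.p.'' means with probability tending to one.

\section{Technical tools}

We use two standard results, found in B\"uhlmann and van de Geer (2011, Chapter 14). In both, the variables are functions of $(X,Y,R)$.

\begin{lem}[Hoeffding and sub-Gaussian tails]\label{l:tail}
Let $\E V=0$. Then $\P(|\te V|>t)\le2\exp(-Nt^2/\sigma^2)$ for all $t>0$, with $\sigma^2=2c_0^2$ if $|V|\le c_0$, and with $\sigma^2=8(c_1^2+c_2^2)$ if $c_1^2\,\E\{\exp(V^2/c_1^2)-1\}\le c_2^2$.
\end{lem}

\begin{lem}[Nemirovski's inequality]\label{l:max}
If $|V_j|\le V$ for $j=1,\ldots,K$, then
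\[
\E\max_j|(\te-\E)V_j|\le\{8\ln(2K)\,\E(V^2)/N\}^{1/2}.
\]
\end{lem}

\section{Technical lemmas}

Define
\[
U_0=1-R/\pi^*=1-R-R\bar w,\qquad U_1=-R\bar w\Delta .
\]
To treat both models together, let $(H,\bar\theta,\xi,A,\lambda,U)$ stand for either
\[
(F,\tg,\xi_0,A_0,\lambda_0,U_0)\qquad\text{or}\qquad(G,\ta,\xi_1,A_1,\lambda_1,U_1).
\]
Let $S=S_{\bar\theta}$ and let $k$ be the dimension of $H$, so that $\ln(2k)/N\le C\lambda^2$. For $b\in\mathbb R^k$, put
\[
Q(b)=b^\T\,\E\{(1-\pi^*)HH^\T\}\,b .
\]
Assumption \ref{a1} and the correct PS model give the basic identity
\begin{equation}\label{eq:id}
\E(R\bar w\mid X,Y)=1-\pi^*=\E(1-R\mid X,Y).
\end{equation}
In particular $\E(U_0\mid X,Y)=0$. Also $\E(U_1G)=0$, by the first-order condition for $\ta$. Since $\bar w\le e^{-B_0}$ and $\E(\Delta^4\mid X)\le C$, we obtain in both cases
\begin{equation}\label{eq:mom}
\E(UH)=0,\qquad\E(U^2+W\mid X)\le C(1-\pi^*),\qquad\E(W^2)\le C .
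\end{equation}

\begin{lem}\label{l:prob}
For each constant $\kappa>1$ there is a nonnegative $T=O_p(1)$ such that, for all $b\in\mathbb R^k$,
\begin{itemize}\itemsep0pt
\item[(i)] $\te\{R\bar w(b^\T H)^2\}\ge Q(b)-T\lambda\|b\|_1^2$ \ and \ $\te\{W(b^\T H)^2\}\le CQ(b)+T\lambda\|b\|_1^2$;
\item[(ii)] $|\te(Ub^\T H)|\le\kappa\lambda\|b\|_1+T\lambda\sqrt{Q(b)}$.
\end{itemize}
\end{lem}

\begin{proof}
(i) By Lemma \ref{l:max}, the largest absolute entries of $(\te-\E)(R\bar wHH^\T)$ and $(\te-\E)(WHH^\T)$ are $O_p(\lambda)$. Apply \eqref{eq:id} and \eqref{eq:mom} to the expectations.

(ii) Let $\Omega$ be the event $\|\te(UH)\|_\infty>\kappa\lambda$. Outside $\Omega$, the claim holds with $T=0$. Lemma \ref{l:tail} applies to the coordinates of $U_0F$ with $\sigma\le c_\gamma$, and to those of $U_1G$ with $\sigma\le c_\alpha$. Hence
\[
\P(\Omega)\le2k(\epsilon/k)^{\kappa^2}\le2k^{1-\kappa^2}.
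\]
To cover small $k$ as well, take a basis $h_1,\ldots,h_l$, $l\le k$, of the span of the coordinates of $H$ that is orthonormal for $\E\{(1-\pi^*)hh'\}$. This is an inner product because $\pi^*<1$. Put $T_1=[N\sum_j\{\te(Uh_j)\}^2]^{1/2}$. Then $\E(T_1^2)\le Ck$ by \eqref{eq:mom}, and $|\te(Ub^\T H)|\le T_1\{Q(b)/N\}^{1/2}$ by the Cauchy--Schwarz inequality. So (ii) holds with $T=CT_11_\Omega$. This is $O_p(1)$ because, considering $k\le x$ and $k>x$ separately,
\[
\P(T_11_\Omega>x)\le\min(Ck/x^2,\,2k^{1-\kappa^2})\le\max(C/x,\,2x^{1-\kappa^2}).\qedhere
\]
\end{proof}

\begin{lem}\label{l:lasso}
Attach to each observation a convex function $\rho:\mathbb R\to\mathbb R$ with $\rho(0)=0$, and a number $V\ge0$. Both may depend on the whole sample. Suppose that for a constant $c>0$, w.h.p., every observation satisfies
\begin{equation}\label{eq:minor}
\rho(t)\ge Ut+cR\bar wt^2-V\qquad\text{for }|t|\le1 .
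\end{equation}
Suppose also that $\te V=O_p(\delta)$, where $\delta$ is nonrandom and $|S|\lambda^2\le\delta=o(\lambda)$. Then
\[
L(b)=\te\{\rho(b^\T H)\}+A\lambda\sum_{j\ge1}(|\bar\theta_j+b_j|-|\bar\theta_j|)
\]
attains its minimum w.h.p., and any minimizer $\hat b$ satisfies $\lambda\|\hat b\|_1+\te\{W(\hat b^\T H)^2\}=O_p(\delta)$.
\end{lem}

\begin{proof}
For every $b$,
\begin{equation}\label{eq:nsp}
\|b_S\|_1\le\frac{\|b\|_1}{1+\xi}+C\sqrt{|S|\,Q(b)} .
\end{equation}
Indeed, if $\|b_{S^c}\|_1>\xi\|b_S\|_1$, the first term suffices. Otherwise the second suffices by compatibility, since the quadratic forms in Assumptions \ref{a3}(iii) and \ref{a4}(v) are at most $CQ(b)$ by \eqref{eq:id}. Define $\mu>0$ by $A(\xi-1)/(\xi+1)=1+2\mu$. By the triangle inequality and \eqref{eq:nsp}, the penalty term in $L(b)$ is at least
\[
A\lambda(\|b\|_1-2\|b_S\|_1)\ge(1+2\mu)\lambda\|b\|_1-C\lambda\sqrt{|S|\,Q(b)} .
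\]

Now let $r=(\delta/\lambda)^{1/2}\to0$. On the ball $\|b\|_1\le r$ we have $\lambda\|b\|_1^2\le\delta$ and, for large $N$, $|b^\T H|\le1$. Apply \eqref{eq:minor} and Lemma \ref{l:prob} with $\kappa=1+\mu$. W.h.p., throughout the ball,
\begin{align}
L(b)&\ge\mu\lambda\|b\|_1+cQ(b)-(T+C|S|^{1/2})\lambda\sqrt{Q(b)}-cT\delta-\te V\notag\\
&\ge\mu\lambda\|b\|_1+\tfrac c2Q(b)-K,\label{eq:low}
\end{align}
where $K=(T+C|S|^{1/2})^2\lambda^2/(2c)+cT\delta+\te V=O_p(\delta)$ does not depend on $b$.

Since $\delta=\lambda r^2=o(\lambda r)$, w.h.p.\ $L>0=L(0)$ on the sphere $\|b\|_1=r$. By convexity, $L>0$ outside the ball too. Thus $L$ attains its minimum, and every minimizer lies in the ball. From $L(\hat b)\le0$ and \eqref{eq:low} we get $\lambda\|\hat b\|_1+Q(\hat b)=O_p(\delta)$. Finally, $\te\{W(\hat b^\T H)^2\}\le CQ(\hat b)+T\delta$ by Lemma \ref{l:prob}(i).
\end{proof}

\section{Proofs of Propositions \ref{p1} and \ref{p2}}

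Write $\bar\eta=\ta^\T G$. For $|t|\le1$, we have
\begin{equation}\label{eq:exp}
|e^{-t}-1|\le2|t|,\qquad t^2/3\le e^{-t}-1+t\le t^2,
\end{equation}
and, by Assumptions \ref{a4}(i)--(ii),
\begin{equation}\label{eq:link}
C_1e^{-C_3}\le\psi_1(\bar\eta+t)\le C,\qquad|\psi_1(\bar\eta+t)-\psi_1(\bar\eta)|\le C|t| .
\end{equation}

\subsection{Proof of Proposition \ref{p1}}

Put $\gamma=\tg+b$. Up to a term free of $b$, the objective \eqref{eq:cal} is $L(b)$ with
\[
\rho(t)=R\bar w(e^{-t}-1)+(1-R)t\ \ge\ U_0t+R\bar wt^2/3\qquad(|t|\le1).
\]
Lemma \ref{l:lasso}, with $V=0$ and $\delta=|S_{\tg}|\lambda_0^2$, gives \eqref{eq:r0}. In particular, w.h.p.\ $|u|\le C_0\|\hat\gamma-\tg\|_1\le1$ at every observation.

Next put $\alpha=\ta+b$. Since $w(X;\hat\gamma)=\bar we^{-u}$, the objective \eqref{eq:wl} is, up to a term free of $b$, $L(b)$ with
\[
\rho(t)=R\bar we^{-u}\{\Psi(\bar\eta+t)-\Psi(\bar\eta)-Yt\}.
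\]
For $|t|\le1$, the expression in braces is at least $-\Delta t+C_1e^{-C_3}t^2/2$ by \eqref{eq:link}. Let $c=C_1e^{-C_3-1}/4$. For $|u|,|t|\le1$, \eqref{eq:exp} then gives
\[
\rho(t)\ge R\bar w(-\Delta t-2|\Delta ut|+2ct^2)\ge U_1t+cR\bar wt^2-Wu^2/c,
\]
where the last step uses $2|\Delta ut|\le ct^2+\Delta^2u^2/c$. By \eqref{eq:r0}, Lemma \ref{l:lasso} applies with $V=Wu^2/c$ and $\delta=\delta_N$, which is $o(\lambda_1)$ because $\lambda_0\le\lambda_1$. This gives \eqref{eq:r1}. \qed

\subsection{Proof of Proposition \ref{p2}}

By Proposition \ref{p1}, the maximum of $|u|+|v|$ over the sample is $o_p(1)$, so we may assume that it is at most $1$. Let $d=\psi(\bar\eta+v)-\psi(\bar\eta)$. The definition of $\varphi$ gives $\bar\varphi=Y-U_0\Delta$ and $\hat\varphi=Y-\{U_0+R\bar w(1-e^{-u})\}(\Delta-d)$. Therefore
\[
\hat\varphi-\bar\varphi=U_0d-R\bar w(1-e^{-u})(\Delta-d).
\]
By \eqref{eq:link}, $|d|\le C|v|$ and $|d-\psi_1(\bar\eta)v|\le Cv^2$. Hence $|\hat\varphi-\bar\varphi|\le C(1+|\Delta|)(|u|+|v|)$, which proves the second claim. Moreover, $|U_0|$, $R\bar w$ and $R\bar w|\Delta|$ are all at most $W$. With \eqref{eq:exp}, this yields
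\begin{equation}\label{eq:taylor}
|\hat\varphi-\bar\varphi-U_1u-U_0\psi_1(\bar\eta)v|\le CW(u^2+v^2).
\end{equation}
Multiplying by $Z_j$ and averaging, we find
\begin{align*}
|\te\{(\hat\varphi-\bar\varphi)Z_j\}|\le{}&\|\te(U_1Z_jF)\|_\infty\|\hat\gamma-\tg\|_1
+\|\te\{U_0\psi_1(\bar\eta)Z_jG\}\|_\infty\|\hat\alpha-\ta\|_1\\
&+C\,\te\{W(u^2+v^2)\}.
\end{align*}
The vector $U_1Z_jF$ has mean zero because its coordinates are among those of $U_1G$. The vector $U_0\psi_1(\bar\eta)Z_jG$ has mean zero because $\E(U_0\mid X)=0$. By Lemma \ref{l:max}, the two supremum norms are $O_p(\lambda_0)$ and $O_p(\lambda_1)$, respectively. Proposition \ref{p1} now shows that each term is $O_p(\delta_N)$. \qed

\section{Proofs of Theorems \ref{t1} and \ref{t2}}

Here $\|\cdot\|$ denotes the Euclidean or operator norm.

\subsection{Proof of Theorem \ref{t1}(i)}

We have
\[
\bar\tau=\{Y-\psi(\beta^{*\T}Z)-U_0\Delta\}Z=(R\Delta/\pi^*+\Delta_*)Z .
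\]
Since $\E(R\mid X,Y)=\pi^*$, the first form gives $\E\bar\tau=0$ and the second gives \eqref{eq:Lam}. For any one $N$, $Y$ is the sum of $\Delta$ and a bounded variable, so $\E Y^4<\infty$. As the law of $(Y,Z)$ is fixed, the first form shows that $\E\|\bar\tau\|^4\le C$. Lyapunov's theorem and Chebyshev's inequality give
\begin{equation}\label{eq:clt}
\sqrt N\,\te(\bar\tau)\xrightarrow{d}\mathrm N(0,\Lambda),\qquad\te(\bar\tau\bar\tau^\T)=\Lambda+o_p(1).
\end{equation}

Equation \eqref{eq:ee} says $\nabla M(\beta)=0$, where $M(\beta)=\te\{\Psi(\beta^\T Z)-\hat\varphi\,\beta^\T Z\}$. By Proposition \ref{p2},
\[
s_N:=-\nabla M(\beta^*)=\te(\bar\tau)+O_p(\delta_N)=O_p(N^{-1/2}).
\]
The Hessian of $M$ is $\tilde\Gamma(\beta)=\te\{\psi_1(\beta^\T Z)ZZ^\T\}$. At $\beta^*$ it is an average of bounded matrices, so $\tilde\Gamma(\beta^*)=\Gamma+O_p(N^{-1/2})$. By Assumption \ref{a4}(ii), in the positive semidefinite order,
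\begin{equation}\label{eq:hess}
e^{-C\|b\|}\,\tilde\Gamma(\beta^*)\preceq\tilde\Gamma(\beta^*+b)\preceq e^{C\|b\|}\,\tilde\Gamma(\beta^*)\qquad\text{for all }b\in\mathbb R^m .
\end{equation}
Hence there is a constant $c>0$ such that, w.h.p., $M$ is strictly convex and
\[
M(\beta^*+b)-M(\beta^*)\ge c\|b\|^2-\|s_N\|\,\|b\|\qquad\text{for }\|b\|\le1 .
\]
W.h.p.\ the right side is positive on the unit sphere. Then $M$ has a unique stationary point $\hat\beta$, which is its minimizer, and $\|\hat\beta-\beta^*\|\le\|s_N\|/c=O_p(N^{-1/2})$.

Finally, $s_N=J(\hat\beta-\beta^*)$, where $J$ is the average of $\tilde\Gamma$ over the segment from $\beta^*$ to $\hat\beta$. By \eqref{eq:hess}, $J=\Gamma+O_p(N^{-1/2})$. So $\hat\beta-\beta^*=\Gamma^{-1}s_N+O_p(N^{-1})$, which is \eqref{eq:lin} because $N^{-1}\le C\delta_N$. The normal limit follows from \eqref{eq:clt}. \qed

\subsection{Proof of Theorem \ref{t1}(ii)}

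By \eqref{eq:hess}, $\hat\Gamma=\tilde\Gamma(\hat\beta)=\Gamma+o_p(1)$. W.h.p.\ $\|\hat\tau-\bar\tau\|\le C(|\hat\varphi-\bar\varphi|+\|\hat\beta-\beta^*\|)$ at every observation. Thus $D:=\te\|\hat\tau-\bar\tau\|^2=o_p(1)$ by Proposition \ref{p2}. By the Cauchy--Schwarz inequality,
\[
\|\hat\Lambda-\te(\bar\tau\bar\tau^\T)\|\le D+2(D\,\te\|\bar\tau\|^2)^{1/2}=o_p(1).
\]
Together with \eqref{eq:clt}, this gives $\hat\Sigma-\Sigma=o_p(1)$. Coverage follows from Slutsky's lemma, applied along subsequences on which $\Lambda$ converges. \qed

\begin{rem}\label{rem:array}
The fixed law of $(Y,Z)$ was used only to bound $\Gamma^{-1}$, $\Lambda$ and $\psi_1(\beta^{*\T}Z)$, and to obtain \eqref{eq:clt}. The proof therefore applies to any triangular array in which $\Gamma^{-1}$ is bounded, $\psi_1(\beta^{*\T}Z)\le C$ as in Assumption 5(iv) of TWT, and $\|\bar\tau\|^2$ is uniformly integrable. The last condition serves only to bound $\Lambda$ and justify \eqref{eq:clt}, which TWT also invoke.
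\end{rem}

\subsection{Proof of Theorem \ref{t2}}

The vector $\tau^0(\ta,\beta^{0*},\tg)=[(1-R)\{Y-\psi(\beta^{0*\T}Z)\}-U_0\Delta]Z$ has mean zero and bounded fourth moments. The estimator $\hat\beta^0$ is a stationary point of $\te\{(1-R)\Psi(\beta^\T Z)-(\hat\varphi-RY)\beta^\T Z\}$. The Hessian of this function is $\te\{(1-R)\psi_1(\beta^\T Z)ZZ^\T\}$, which satisfies \eqref{eq:hess} around $\beta^{0*}$. With these replacements, the proof of Theorem \ref{t1} applies word for word from \eqref{eq:clt} on. \qed

\section{The restriction on $\epsilon$}\label{sup:eps}

This example supports Remark \ref{rem:full} and is not used in the proofs. Let $Z=1$, $\psi(t)=t$, $F=G=(1,X_1)^\T$ and $Y=X_1$, where $X_1$ is uniform on $\{-1,1\}$. Let the PS model be correct with $\tg_1\ne0$, and take $\epsilon=\exp(-N^{2/3})$. The conditions displayed in TWT hold for large $N$, and $\lambda_\gamma,\lambda_\alpha$ are of order $N^{-1/6}$.

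By Proposition \ref{p1}, $\hat\gamma_1$ and $\hat\alpha_1$ are nonzero w.h.p. Write $\hat w=w(X;\hat\gamma)$. The optimality conditions for \eqref{eq:cal} are then $\te(1-R-R\hat w)=0$ and $|\te\{(1-R-R\hat w)X_1\}|=\lambda_\gamma$. Those for \eqref{eq:wl} give
\[
\lambda_\alpha=|1-\hat\alpha_1|\min_t\te\{R\hat w(X_1-t)^2\}\le|1-\hat\alpha_1|\,\te(R\hat w)\le|1-\hat\alpha_1| .
\]
Hence $|\hat\beta-\te Y|=\lambda_\gamma|1-\hat\alpha_1|\ge\lambda_\gamma\lambda_\alpha$, which is of order $N^{-1/3}$. So $\hat\beta$ is not $\sqrt N$-consistent, and the remainder $\hat\beta-\te Y$ is at least of order $\delta_N$.

\end{document}
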